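# Individual Rationality in Random Hedonic Games: Three Coalitions Are Necessary and Sufficient for Bounded, Unbiased, Non-Negatively Correlated Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of coalitions in an additively separable hedonic game is prescribed, an individually rational (IR) outcome may fail to exist. We ask how many coalitions a typical game needs. We draw valuations independently for different pairs of agents, from a fixed bounded distribution with mean zero and positive variance. The two valuations within a pair are exchangeable and non-negatively correlated, which covers both independent and symmetric preferences.

With high probability, the answer is exactly three. Every partition of the $n$ agents into at most two coalitions leaves $\Omega(n)$ agents with utility $-\Omega(\sqrt n)$. In contrast, for every fixed $k\ge3$, some partition into $k$ coalitions of equal size, up to rounding, gives every agent utility $\Omega(\sqrt n)$. The answer is also three for fractional and modified fractional preferences. As a special case, for fixed $p\in(0,1)$, the random graph $G(n,p)$ can be partitioned into three full subgraphs, but not into two.

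## 1 Introduction

A large company is planning a retreat and must decide how many venues to book. Each employee likes some colleagues and dislikes others, and stays home if the crowd at the assigned venue is, on balance, unpleasant. If likes and dislikes are equally common, a single venue keeps about half of the staff away. How many venues does it take for everyone to come?

This is a question about *individual rationality* (IR) in an additively separable hedonic game. Fioravantes, Gahlawat, Melissinos, and Schierreich [9] studied IR when exactly $k$ coalitions must be formed, possibly with bounds on their sizes. They proved that deciding existence is NP-complete already for $k=2$, even for symmetric valuations on a complete preference graph. Their model assigns a natural number to each game, namely the least $k$ for which an IR outcome exists. We study the typical value of this number.

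There is reason to expect it to grow with the number $n$ of agents. Coloring the graph of negative valuations uses on the order of $n/\log n$ coalitions. Moreover, the most hostile agents value the whole population at about $-\sqrt{2n\log n}$, so a fixed partition into a few large coalitions is unlikely to offer them any acceptable choice. Nevertheless, we show that the number is a constant, and we determine it.

### 1.1 Our Contribution

A *random game* is generated as follows. For all $i<j$, the pairs $(v_i(j),v_j(i))$ are independent copies of a fixed bounded random vector $(\xi,\xi')$. This vector has the same distribution as $(\xi',\xi)$ and satisfies
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi\xi'\ge0 .$$
The unit variance is only a normalization. The model includes uniformly random $\pm1$ valuations and uniform valuations from $[-1,1]$, either independent or symmetric.

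**Table 1.** Our results for random games. Each holds with high probability.

| Number of coalitions | Sizes | Outcome | Reference |
|---|---|---|---|
| $k\le2$ | arbitrary | always $\Omega(n)$ agents with utility $-\Omega(\sqrt n)$ | Theorem 3.1 |
| fixed $k\ge3$ | $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ | all agents can get utility $\Omega(\sqrt n)$ | Theorem 5.1 |
| all $3\le k\le n-\sqrt n$ at once | unconstrained | an IR outcome exists | Corollary 5.3 |

Mean zero is the critical case. With a positive mean, the grand coalition is IR by Hoeffding's inequality. With a negative mean, the same inequality and a union bound show that IR coalitions have size $O(\log n)$. Some assumption on the correlation is also needed. If $\xi'=-\xi$ is uniform on an interval, then the utilities within each coalition sum to zero, and almost surely only singletons are IR.

The proofs have three main ingredients.

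1. A comparison lemma shows that reciprocity helps. It reduces approximate existence to independent Gaussian valuations, and non-existence to symmetric Gaussian valuations.
2. A second-moment argument, conditioned on each agent's value for the whole population, satisfies all but $O(n^{5/6})$ agents.
3. A small reserve of easily pleased agents is placed last, in a way that satisfies everyone else.

### 1.2 Related Work

The worst-case study of IR with a prescribed number of coalitions [9] was continued by Schierreich and Schlotter [16] for games with friends, enemies, and neutrals. Random additively separable games were introduced by Bullinger and Kraiczy [3]. For independent uniform valuations, they efficiently construct an IR partition with further stability properties that has $\Theta(n/\log n)$ coalitions. We are not aware of earlier work on the least number of coalitions in this model.

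For symmetric two-valued preferences, IR coalitions correspond to the *full subgraphs* of Erdős, Łuczak, and Spencer [6]. Falgas-Ravry, Markström, and Verstraëte [7] discuss the largest full subgraph of a random graph. We ask instead for a partition into full subgraphs.

The closest work in technique concerns *friendly bisections*, in which vertices have more neighbors on their own side than on the other. Ferber et al. [8] found bisections of $G(n,1/2)$ in which almost all vertices are friendly, and Minzer, Sah, and Sawhney [13] made all vertices friendly. Dandi, Gamarnik, and Zdeborová [5] combined second moments, concentration, and Lindeberg's method for such problems, as we do in Section 4. Friendliness compares two coalitions, whereas IR compares a coalition with zero. Theorem 3.1 shows that this changes the answer.

We also borrow Gaussian interpolation [11], Lindeberg replacement [4], weighted second moments [2], the row-by-row treatment of overlap matrices [1], and the use of concentration to amplify a second-moment bound [10]. Our placement of the reserve is inspired by the voting procedure of Kim and Roche [12] for the binary perceptron.

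## 2 Preliminaries

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Norms are Euclidean for vectors and operator norms for matrices. An event holds *with high probability* (whp) if it fails with probability $n^{-\omega(1)}$. Implicit constants may depend on $k$ and on the distribution of $(\xi,\xi')$.

### 2.1 Hedonic Games

The set of agents is $N=[n]$. We set $v_i(i)=0$ and $v_i(A)=\sum_{j\in A}v_i(j)$. For a partition $\pi=(\pi_1,\dots,\pi_k)$, let $\pi(i)$ be the coalition containing $i$. The *utility* of $i$ is $v_i(\pi(i))$, and its normalized utility is
$$u_i(\pi)=v_i(\pi(i))/\sqrt n .$$
The partition is *IR* if all utilities are non-negative. It is *balanced* if coalition sizes differ by at most one. Fractional and modified fractional utilities have the same signs as additive ones [9], so our statements about IR also apply to them.

### 2.2 Probabilistic Tools

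We use the inequalities of Hoeffding, Bernstein, and McDiarmid, Gaussian concentration, and the whp bound $O(\sqrt n)$ on the norm of an $n\times n$ matrix with independent, bounded, centered entries (see [18]). We also need the following three facts.

**Pólya's inequality [15].** For every real $s$,
$$4\Phi(s)\Phi(-s)\ge e^{-2s^2/\pi}.\tag{1}$$

**Bivariate normal probabilities.** Let $Y,Y'$ be jointly normal with unit variances, zero means, and correlation $\rho$. Put $R_s(\rho)=\Pr(Y\ge-s,\,Y'\ge-s)/\Phi(s)^2$ and $\lambda=\varphi/\Phi$. Plackett's formula [14] and the Hermite expansion give $R_s=1+\lambda(s)^2I_s$ on $[-1,1]$, where
$$I_s(\rho)=\int_0^\rho\frac{e^{s^2u/(1+u)}}{\sqrt{1-u^2}}\,du=\sum_{m\ge1}\frac{\mathrm{He}_{m-1}(s)^2}{m!}\rho^m=\rho+\frac{s^2}2\rho^2+\cdots.\tag{2}$$
In particular, $I_s$ is even in $s$ and has non-negative Taylor coefficients.

**Matrix Chernoff bound [17].** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\|\mathbb EX\|\le\mu$. Then $\Pr(\|X\|\ge t)\le d(e\mu/t)^{t/L}$ for $t\ge e\mu$.

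### 2.3 Comparison with Gaussian Games

Let $g^c$ be the game whose pairs of valuations are standard normal with correlation $c$. Thus $g^0$ has independent valuations and $g^1$ is symmetric.

Fix a smooth non-increasing function $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Given a constant $\delta>0$, thresholds $\theta_i$, and a non-empty family $\Pi$ of partitions into $k$ labeled, possibly empty parts, define
$$\operatorname{pen}(v)=\min_{\pi\in\Pi}\sum_i\psi\Big(\frac{u_i(\pi)-\theta_i}{\delta}\Big).$$
This is a smoothed count of the agents below their thresholds. It is an $O(\sqrt n)$-Lipschitz function of the vector of all valuations.

**Lemma 2.1.** *For a random game $v$, whp,*
$$\mathbb E\operatorname{pen}(g^1)-O(n^{5/6})\le\operatorname{pen}(v)\le\mathbb E\operatorname{pen}(g^0)+O(n^{5/6}).$$

*Proof.* Let $\beta=n^{1/6}$ and
$$F(v)=\log\sum_{\pi\in\Pi}\exp\Big(-\beta\sum_i\psi\big((u_i(\pi)-\theta_i)/\delta\big)\Big).$$
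Then $F=-\beta\operatorname{pen}+O(n)$, and all third partial derivatives of $F$ are $O(\beta^3n^{-3/2})$. Let $c=\mathbb E\xi\xi'$, and replace the pairs of $v$ by those of $g^c$ one at a time. The first two moments agree, so Taylor's theorem gives
$$|\mathbb EF(v)-\mathbb EF(g^c)|=O(\beta^3\sqrt n)=O(n).$$

Next, we vary $c$. Let $\langle\cdot\rangle$ denote the average over independent $\pi,\tau\in\Pi$, each drawn proportionally to its summand in $F$. Put $z_i(\pi)=-(\beta/\delta)\psi'((u_i(\pi)-\theta_i)/\delta)$, so that $0\le z_i=O(\beta)$. Gaussian integration by parts gives
$$\frac{d}{dc}\mathbb EF(g^c)=\sum_{i<j}\mathbb E\frac{\partial^2F}{\partial v_i(j)\,\partial v_j(i)}=\frac1{2n}\mathbb E\Big\langle\sum_{i\ne j}\mathbf 1_{\pi(i)=\pi(j)}\,z_i(\pi)\big(z_j(\pi)-\mathbf 1_{\tau(i)=\tau(j)}z_j(\tau)\big)\Big\rangle.$$
Including the terms $i=j$ changes this by $O(\beta^2)$. Let $Z_{ab}$ and $Z'_{ab}$ be the sums of $z_i(\pi)$ and $z_i(\tau)$, respectively, over $i\in\pi_a\cap\tau_b$. These sums are non-negative, so the completed inner sum satisfies
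$$\sum_a\Big(\sum_bZ_{ab}\Big)^2-\sum_{a,b}Z_{ab}Z'_{ab}\ \ge\ \frac12\sum_{a,b}\big(Z_{ab}^2-(Z'_{ab})^2\big).$$
The right side has average zero, by the symmetry between $\pi$ and $\tau$. Hence the derivative is at least $-O(\beta^2)$.

Integrating over $[0,c]$ and $[c,1]$ and dividing by $\beta$ proves both bounds for $\mathbb E\operatorname{pen}(v)$. Finally, one pair of valuations affects $\operatorname{pen}(v)$ by $O(n^{-1/2})$. By McDiarmid's inequality, $\operatorname{pen}(v)$ is whp within $n^{5/6}$ of its mean. ∎

## 3 Two Coalitions Are Not Enough

We begin with the negative result. Among games whose total valuation is near zero, the expected number of IR bipartitions is subexponential. We then gain an exponential factor by showing that such a bipartition tends to make the agents' total valuations unusually concentrated.

**Theorem 3.1.** *There is an $\varepsilon_0>0$ such that, whp, every partition of a random game into at most two coalitions has at least $\varepsilon_0n$ agents with utility at most $-\varepsilon_0\sqrt n$.*

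*Proof.* Let $G$ be the matrix of $g^1$ with independent $\mathcal N(0,2)$ entries added on the diagonal, and let $d_i=n^{-1/2}\sum_jG_{ij}$. The vector $d$ has covariance $I+\mathbf 1\mathbf 1^{\mathsf T}/n$. Therefore, for fixed $\varepsilon>0$, the event
$$\mathcal T=\Big\{\sum_id_i\le\varepsilon n\ \text{ and }\ \|d\|^2\ge0.9n\Big\}$$
has probability $1-o(1)$.

Fix a partition $(\pi_1,\pi_2)$ and a set $S$ of at most $\varepsilon n$ agents. Put $\alpha_b=|\pi_b|/n$ and $a_b=|\pi_b\setminus S|/n$. Terms belonging to an empty part are omitted below. Write $d_i=x_i+w_i$, where $x_i=n^{-1/2}\sum_{j\in\pi(i)}G_{ij}$. The vectors $x$ and $w$ are independent. Let $\mathcal E$ be the event that $x_i\ge-\varepsilon$ for all $i\notin S$.

**Changing the measure.** Set $\vartheta=1/\sqrt\pi$ and $\mu=\sqrt{2/\pi}$. Reweight the law of $G$ by $e^{-\vartheta\sum_i d_i}$, which has mean $e^{\vartheta^2n}$. The new law $\Pr'$ shifts every entry by $-2\vartheta/\sqrt n$, and
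$$\Pr(\mathcal E\cap\mathcal T)\le e^{(\vartheta^2+\vartheta\varepsilon)n}\,{\Pr}'(\mathcal E\cap\mathcal T).$$
Comparing covariances, under $\Pr'$ we may write $x_i=\sqrt{\alpha_b}(\zeta_i+t_b)$ for $i\in\pi_b$. Here $\zeta_i\sim\mathcal N(0,1)$ and $t_b\sim\mathcal N(-2\vartheta\sqrt{\alpha_b},1/(\alpha_bn))$ are all independent. By log-concavity, $\Phi(t)\le e^{\mu t}/2$, and so
$${\Pr}'(\mathcal E\mid t)=\prod_b\Phi\big(t_b+\varepsilon/\sqrt{\alpha_b}\big)^{a_bn}\le2^{-n}e^{O(\varepsilon n)}e^{\mu n\sum_ba_bt_b}.$$

Define a law $Q$ by reweighting $t$ by the last factor and then, given $t$, conditioning on $\mathcal E$. Under $Q$,
$$t_b\sim\mathcal N\big(\mu a_b/\alpha_b-2\vartheta\sqrt{\alpha_b},\ 1/(\alpha_bn)\big).$$
The two normalizing constants together have exponential rate
$$\vartheta^2+\sum_b\Big(\frac{\mu^2a_b^2}{2\alpha_b}-2\vartheta\mu a_b\sqrt{\alpha_b}\Big)=\frac2\pi\Big(1-\sqrt2\big(\alpha_1^{3/2}+\alpha_2^{3/2}\big)\Big)+O(\varepsilon).$$
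By convexity, this is at most $O(\varepsilon)$. Consequently,
$$\Pr(\mathcal E\cap\mathcal T)\le2^{-n}e^{O(\varepsilon n)}\,Q(\|d\|^2\ge0.9n).\tag{3}$$

**Claim 3.2.** *There are absolute constants $\eta,c_0>0$ such that $Q(\|d\|^2\ge0.9n)\le e^{-c_0n}$ whenever $\varepsilon\le\eta$, $|\alpha_1-\frac12|\le\eta$, and $n$ is large.*

*Proof.* Suppose first that $\alpha_1=1/2$, $\varepsilon=0$, and $t=0$. Then $x_i$ is distributed as $|\mathcal N(0,1/2)|$, which has mean $\vartheta$, and $w_i\sim\mathcal N(-\vartheta,1/2)$. Hence $\mathbb Ed_i^2=1-\vartheta^2<0.69$. By continuity, there is an $\eta'>0$ such that $\mathbb E_Q(\|d\|^2\mid t)\le0.7n$ whenever $\varepsilon$, $|\alpha_1-\frac12|$, $|t_1|$, and $|t_2|$ are at most $\eta'$. The agents of $S$ contribute only $O(\varepsilon n)$.

A normal variable conditioned on a half-line is a Lipschitz image of a standard normal variable, with constant at most its original standard deviation. The covariance matrix of $w$ has norm at most $2$. Given such a $t$, Gaussian concentration therefore bounds the probability of $\|d\|^2\ge0.9n$ by $e^{-\Omega(n)}$.

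Finally, the $Q$-mean of $t_b$ tends to $\mu-\sqrt2\vartheta=0$ as $\eta\to0$. For small $\eta$, we thus have $Q(|t_b|>\eta')\le e^{-\Omega(n)}$. ◀

At most $2^{n+1}e^{-2\eta^2n}$ partitions have $|\alpha_1-\frac12|>\eta$, and there are $e^{O(\varepsilon\log(1/\varepsilon)n)}$ choices of $S$. For sufficiently small $\varepsilon$, the sum of (3) over all partitions and all $S$ is therefore $o(1)$. So with probability $1-o(1)$, every partition has more than $\varepsilon n$ agents with $x_i<-\varepsilon$.

Removing the diagonal changes every $x_i$ by $o(1)$ whp. Apply Lemma 2.1 to all bipartitions, with $\theta_i=-\varepsilon/2$ and $\delta=\varepsilon/4$. We have $\mathbb E\operatorname{pen}(g^1)\ge(1-o(1))\varepsilon n$, and hence $\operatorname{pen}(v)\ge\varepsilon n/2$ whp. The theorem follows with $\varepsilon_0=\varepsilon/4$. ∎

## 4 Satisfying Almost All Agents

From now on, $k\ge3$ is fixed. We first isolate the inequality that makes the second-moment method work.

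Call $\boldsymbol\rho\in[-\frac1{k-1},1]^k$ *admissible* if its entries sum to zero. For such a vector, define $r=r(\boldsymbol\rho)\ge0$ and $\Lambda$ by
$$r^2=\frac{k-1}k\sum_b\rho_b^2,\qquad\Lambda(s,\boldsymbol\rho)=\log\Big(\frac1k\sum_bR_s(\rho_b)e^{\rho_b}\Big).$$
The Cauchy–Schwarz inequality and convexity give $\max_b|\rho_b|\le r\le1$.

**Lemma 4.1.** *For every admissible $\boldsymbol\rho$:*

*(a) $|\Lambda(s,\boldsymbol\rho)|=O(1+s^2)$ and $|\Lambda(s,\boldsymbol\rho)|=O((1+s^2)^3r^2)$;*

*(b) if $s\sim\mathcal N(0,\frac1{k-1})$, then $\mathbb E\Lambda(s,\boldsymbol\rho)\le0.999\,r^2$.*

*Proof.* Some $\rho_b$ is non-negative, so $1/k\le e^\Lambda\le e/\Phi(s)$. This proves the first bound of (a), and also the second when $r\ge1/(2+2s^2)$. For smaller $r$, equation (2) and $\lambda(s)\le1+|s|$ show that $R_s(\rho)e^\rho$ has second derivative $O((1+s^2)^2)$ on $[-r,r]$. The linear terms cancel in the sum over $b$, which completes (a).

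For (b), put
$$\gamma_+=\tfrac4\pi-1,\qquad\gamma_-=\tfrac2\pi-1,\qquad\ell_0(s)=\tfrac4\pi e^{\gamma_+s^2}-\tfrac2\pi e^{\gamma_-s^2},\qquad\ell_1(s)=\tfrac2\pi e^{\gamma_-s^2}.$$
Write $P=\Phi(s)\Phi(-s)$. The even parts of $\lambda^2$ and $2\Phi\lambda^2$ are $\varphi^2(\frac1{2P^2}-\frac1P)$ and $\varphi^2/P$. By (1), they are at most $\ell_0$ and $\ell_1$, respectively.

**Three coalitions: reduction to one variable.** The power sums $p_m=\sum_b\rho_b^m$ satisfy
$$p_m=\tfrac34r^2p_{m-2}+\rho_1\rho_2\rho_3\,p_{m-3}.$$
Writing $\rho_b=r\cos(\phi+2\pi b/3)$ shows that $|\rho_1\rho_2\rho_3|\le r^3/4$. By induction, $|p_m|\le r^m+2(-r/2)^m$.

For a function $f(\rho)$, let $T[f]=(f(r)+2f(-r/2))/3$. This operation preserves non-negativity of Taylor coefficients. The bound on $p_m$ gives $e^\Lambda\le T[R_se^\rho]$.

We apply Jensen's inequality with the weight $\omega(s)=1-r^2+2r^2\Phi(s)$, which has mean one:
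$$\mathbb E\Lambda\le\log\mathbb E\big(\omega\,T[R_se^\rho]\big)-\mathbb E\log\omega .$$
Symmetry, concavity of the logarithm, and (1) give
$$-\mathbb E\log\omega=-\tfrac12\mathbb E\log\big(1-r^4(1-4P)\big)\le-\tfrac{r^4}2\mathbb E\log(4P)\le\frac{r^4}{2\pi}\le0.16r^4.$$
As $s$ has variance $1/2$, equation (2) yields
$$J_\pm(\rho):=\frac2\pi\mathbb E\big(e^{\gamma_\pm s^2}I_s(\rho)\big)=\frac2\pi\int_0^\rho\frac{du}{\sqrt{(1-u)(1-\gamma_\pm-\gamma_\pm u)}} .$$
Set $S_0=T[(1+2J_+-J_-)e^\rho]$ and $S_1=T[(1+J_-)e^\rho]$. Both have non-negative Taylor coefficients, since $\ell_0,\ell_1\ge0$. The quantity $T[I_se^\rho]$ is non-negative and even in $s$, so our bounds on the even parts give
$$\mathbb E\Lambda\le\log\big((1-r^2)S_0+r^2S_1\big)+0.16r^4.\tag{4}$$

**Three coalitions: the inequality.** The integrals $J_\pm$ are elementary. The coefficient of $\rho^m$ is $\frac2\pi(1-\gamma)^{-1/2}c_{m-1}/m$, where $\gamma=\gamma_\pm$, $q=\gamma/(1-\gamma)$, $c_0=1$, and
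$$(m+1)c_{m+1}=(1+q)(m+\tfrac12)c_m-qm\,c_{m-1}.$$
This gives the following rounded coefficients, listed together with two values.

| | $\rho$ | $\rho^2$ | $\rho^3$ | $\rho^4$ | $\rho^5$ | $\rho^6$ | $\rho^7$ | at $1$ | at $-\frac12$ |
|---|---|---|---|---|---|---|---|---|---|
| $J_+$ | .74677 | .25688 | .12994 | .07955 | .05464 | .04043 | .03149 | 1.7391 | −.3217 |
| $J_-$ | .54522 | .09998 | .06088 | .03679 | .02619 | .01964 | .01547 | 1.0066 | −.2535 |

In particular, $S_0(1)<3.40$ and $S_1(1)<2.13$. We round the initial coefficients of $S_0$ and $S_1$ upward and assign the rest of these totals to the next power. For $0\le r\le1$, we get
$$\begin{aligned}S_0&\le1+.932r^2+.314r^3+.274r^4+.132r^5+.092r^6+.061r^7+.595r^8,\\ S_1&\le1+.573r^2+.151r^3+.106r^4+.045r^5+.255r^6.\end{aligned}$$
For $x=r^2-.16r^4$, the cubic Taylor polynomial gives $e^x\ge1+r^2+.34r^4-.068r^8$. Thus $e^x-(1-r^2)S_0-r^2S_1\ge r^2D$, where
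$$\begin{aligned}D&=.068-.314r+.425r^2+.031r^3+.076r^4+.026r^5-.826r^6+.061r^7+.595r^8\\ &\ge.068-.314r+.425r^2+r^4(.107-.8r^2+.656r^4)\\ &\ge.068-.314r+.425r^2-.14r^4\\ &=.02768-.09448r+.1058r^2+.14(r-.4)^2(1-r)(r+1.8)\ \ge\ .006 .\end{aligned}$$
Since $e^x<3$, the argument of the logarithm in (4) is at most $e^x(1-.002r^2)$. Hence $\mathbb E\Lambda\le.998r^2$.

**Four or more coalitions.** Now $s$ has variance at most $1/3$. Write $\mathbb ER_s(\rho)e^\rho=\sum_mf_m\rho^m$, with $f_m\ge0$ and $f_0=1$. We have
$$\begin{aligned}f_1&=1+\mathbb E\lambda^2\ge1+4\,\mathbb E\varphi^2>1.49,\\ f_2&\le\tfrac12+\mathbb E\big(\ell_0(s)(1+s^2/2)\big)<1.87,\\ \textstyle\sum_mf_m&=e\,\mathbb E\tfrac1{2P}\le2e\big(1-\tfrac4{3\pi}\big)^{-1/2}<7.17.\end{aligned}$$
For the middle line, $\ell_0$ increases with $|s|$, so we may raise the variance to $1/2$ and use the table.

For $m\ge2$, we have $\frac1k|\sum_b\rho_b^m|\le r^m/3$. It follows that $\mathbb Ee^\Lambda\le1+.63r^2+.93r^3$. Using $r^4\ge r^2-\frac14$, we obtain
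$$e^{r^2}-\mathbb Ee^\Lambda\ge r^2\big(.37-.93r+\tfrac12r^2+\tfrac16r^4\big)\ge r^2\big(.328-.93r+\tfrac23r^2\big)\ge.003r^2.$$
Jensen's inequality now gives $\mathbb E\Lambda\le.999r^2$. ∎

We can now satisfy almost everyone. For use in the next section, we allow a small set of agents to be much more demanding than the others.

**Proposition 4.2.** *There is a $\kappa\in(0,1)$ with the following property. Suppose that $k$ divides $n$, and fix a set $K_0$ of at most $n^{0.96}$ agents. Let $\theta_i=\log^2n$ for $i\in K_0$ and $\theta_i=\kappa$ otherwise. Then whp a random game has a balanced $k$-partition $\pi$ with $u_i(\pi)\ge\theta_i$ for all but $O(n^{5/6})$ agents.*

*Proof.* We first work with $g^0$, adding independent standard normal self-valuations. Let $d_i$ be the value of $i$ for $N$, divided by $\sqrt n$. For balanced $\pi$, write
$$u_i(\pi)=\frac{d_i+\sqrt{k-1}\,y_i(\pi)}k.$$
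The variables $y_i(\pi)$ are standard normal and jointly independent of $d$. Put $s_i=(d_i-k(\theta_i+2\kappa))/\sqrt{k-1}$. Then $u_i(\pi)\ge\theta_i+2\kappa$ if and only if $y_i(\pi)\ge-s_i$.

For balanced $\pi,\tau$ and $i\in\pi_a\cap\tau_b$, the correlation of $y_i(\pi)$ and $y_i(\tau)$ is
$$\rho_{ab}=\frac{k^2|\pi_a\cap\tau_b|/n-1}{k-1}.$$
Each row $\boldsymbol\rho_a$ of this *overlap matrix* is admissible and has at most $(n+1)^k$ possible values. Moreover,
$$\sum_b|\pi_a\cap\tau_b|\,\rho_{ab}=\frac nk\,r(\boldsymbol\rho_a)^2.\tag{5}$$
Given $d$, call $\pi$ *good* if, for every $a$ and every possible row $\boldsymbol\rho$,
$$\sum_{i\in\pi_a}\big(\Lambda(s_i,\boldsymbol\rho)-r(\boldsymbol\rho)^2\big)\le n^{0.6}.\tag{6}$$

**Claim 4.3.** *If $\kappa$ is small enough, then whp at least half of the balanced partitions are good.*

*Proof.* For $i\notin K_0$, the density of $s_i$ relative to $\mathcal N(0,\frac1{k-1})$ tends to $1$ in $L^2$ as $\kappa\to0$. By Lemma 4.1 and Cauchy–Schwarz, we can fix $\kappa$ so that $\mathbb E\Lambda(s_i,\boldsymbol\rho)\le0.9995r^2$ for all admissible $\boldsymbol\rho$. For $i\in K_0$, Lemma 4.1(a) gives $\mathbb E\Lambda(s_i,\boldsymbol\rho)=O(r^2\log^{12}n)$. Hence the left side of (6) has non-positive mean for large $n$.

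Its terms are independent and have subexponential norm $O(\log^4n)$. By Bernstein's inequality and a union bound over $a$ and $\boldsymbol\rho$, each fixed $\pi$ is good whp. Markov's inequality completes the proof. ◀

Condition on such a $d$. Let $\mathcal G$ be the set of good partitions, so that $|\mathcal G|\ge k^n/n^{O(1)}$, and define
$$W=\sum_{\pi\in\mathcal G}\prod_i\frac{\mathbf 1\{y_i(\pi)\ge-s_i\}}{\Phi(s_i)}.$$
Different agents have independent valuations, so $\mathbb EW=|\mathcal G|$.

To bound $\mathbb EW^2$, fix $\pi\in\mathcal G$ and an overlap matrix. A partition $\tau$ with this overlap contributes $\prod_{a,b}\prod_{i\in\pi_a\cap\tau_b}R_{s_i}(\rho_{ab})$. By (5), this product is unchanged if we multiply each factor by $e^{\rho_{ab}-r(\boldsymbol\rho_a)^2}$. Keeping the matrix fixed, we then enlarge the sum over $\tau$ to all $k^n$ assignments. The enlarged sum factorizes over agents and equals
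$$k^n\exp\Big(\sum_a\sum_{i\in\pi_a}\big(\Lambda(s_i,\boldsymbol\rho_a)-r(\boldsymbol\rho_a)^2\big)\Big)\le k^ne^{kn^{0.6}}.$$
There are polynomially many overlap matrices. Therefore
$$\Pr(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge e^{-O(n^{0.6})}.$$

Now remove the conditioning. Except with probability $e^{-\Omega(n)}$, all self-valuations have absolute value at most $\kappa\sqrt n$. Define $\operatorname{pen}$ using the balanced partitions, the thresholds $\theta_i$, and $\delta=\kappa$. We have shown that $\Pr(\operatorname{pen}(g^0)=0)\ge e^{-O(n^{0.6})}$. Since $\operatorname{pen}$ is $O(\sqrt n)$-Lipschitz, Gaussian concentration forces $\mathbb E\operatorname{pen}(g^0)=O(n^{0.8})$. Lemma 2.1 gives $\operatorname{pen}(v)=O(n^{5/6})$ whp. ∎

## 5 Satisfying Every Agent

To remove the exceptions, we hold some agents in reserve and later send them where the dissatisfied agents want them. The reserve cannot be fixed in advance, because its members must accept their own placement. We therefore select them by their valuations, and use a coupling to control the bias that this creates among the remaining agents.

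**Theorem 5.1.** *For every fixed $k\ge3$, there is a $\kappa_0>0$ such that, whp, a random game has a balanced partition into $k$ coalitions in which every agent has utility at least $\kappa_0\sqrt n$.*

*Proof.* Let $\kappa$ be as in Proposition 4.2. Choose a constant $L\ge k$ so large that independent $Y_1,\dots,Y_k\sim\mathcal N(0,1/k)$ satisfy
$$\Pr\Big(\min_aY_a\ge1\ \Big|\ \sum_aY_a\ge L\Big)>1-\frac1{4k}.\tag{7}$$
This is possible because the deviations of the $Y_a$ from their average are independent of their sum.

**Choosing the reserve.** Fix a set $K$ of $\lfloor n^{0.955}\rfloor$ agents, and let $B=N\setminus K$. Choose $h=n^{0.95}+O(1)$ so that $k$ divides $n-h$. Call $j\in K$ *eager* if $v_j(B)\ge L\sqrt n$. These events are independent and have probability bounded away from zero, so whp at least $h$ agents are eager. Let $H$ consist of the first $h$ of them, and put $M=N\setminus H$.

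**Claim 5.2.** *Whp, $M$ has a partition $\pi$ into $k$ coalitions of size $|M|/k+O(n^{5/6})$ whose deficits*
$$z_i=\max\{0,\ \kappa/2-v_i(\pi(i))/\sqrt n\}\qquad(i\in M)$$
*satisfy $\|z\|\le Z:=n^{0.42}$.*

*Proof.* We couple $v$ with a random game $v'$ that is independent of $H$. The two games agree within $B$ and within $K$.

For each $j\in K$, draw two independent samples, each consisting of $|B|$ copies of $(\xi,\xi')$. Cover the support by $O(n^{1/3})$ squares of side $n^{-1/6}$. Match the two samples within squares as far as possible, and match the leftover points arbitrarily. By Cauchy–Schwarz, the expected number of leftover points is $O(n^{2/3})$. By McDiarmid's inequality, this bound also holds whp. So the squared distances between matched points sum to $O(n^{2/3})$. In addition, whp all coordinate sums of all samples are $O(\sqrt n\log n)$.

Assign the matched pairs to the agents $i\in B$ by a uniformly random bijection. The first sample supplies $(v_j(i),v_i(j))$ and the second supplies $(v'_j(i),v'_i(j))$. Both games have the correct law. The game $v'$ is independent of the first samples, and these determine $H$.

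Condition on the samples, and consider the $K\times B$ matrix with entries $v_j(i)-v'_j(i)$. Its row means are $O(\log n/\sqrt n)$. After we subtract them, the rows are independent, uniformly permuted, zero-sum vectors of squared norm $O(n^{2/3})$. Each row has a second-moment matrix of norm $O(n^{-1/3})$. By the matrix Chernoff bound, the centered matrix whp has norm at most $n^{1/3}\log n$. The same argument applies to the entries $v_i(j)-v'_i(j)$. Thus the valuation matrices satisfy
$$V-V'=E_1+E_2,\qquad\|E_2\|\le n^{1/3}\log n,$$
where $E_1$ has entries $O(\log n/\sqrt n)$ and is supported between $K$ and $B$.

Apply Proposition 4.2 to $v'$ on $M$, with $K_0=K\setminus H$, and call the resulting partition $\pi'$. We now pass from $v'$ to $v$.

- The matrix $E_1$ changes utilities in $B$ by $o(\sqrt n)$.
- It changes utilities in $K_0$ by $O(\sqrt n\log n)$, which the higher threshold absorbs.
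- The matrix $E_2$ changes only $O(n^{2/3}\log^2n)$ utilities by more than $\kappa\sqrt n/4$.

Under $v$, all but $O(n^{5/6})$ agents therefore have utility at least $\kappa\sqrt n/2$ in $\pi'$.

Whp, $|v_i(M)|=O(\sqrt n\log n)$ for all $i$. Indeed, Hoeffding's inequality bounds $v_i(N)$. Given the samples, it also bounds $v_i(H)$, whose terms are independent with means $O(\log n/\sqrt n)$.

Move each exceptional agent to its favorite coalition of $\pi'$, which it values at least $v_i(M)/k$. Call the result $\pi$. If we measure the deficits against the old member sets, their norm is $O(n^{5/12}\log n)$. The indicator vector of each coalition changes by a vector of norm $O(n^{5/12})$. Also $\|V\|=O(\sqrt n)$ whp, since each triangular half of $V$ has independent entries. Updating the member sets thus changes the deficits by $O(n^{5/12})$ in norm. As $5/12<0.42$, the claim follows. ◀

The conclusion of Claim 5.2 depends only on $H$ and on the valuations within $M$. We discard the coupling, condition on these data, and choose $\pi$ as a function of them. The valuations involving $H$ retain their product law, except that each $j\in H$ is conditioned to be eager.

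**Types.** Let $B_a=\pi_a\cap B$, so that $|B_a|=(1+o(1))n/k$. Call $j\in H$ *flexible* if $v_j(B_a)\ge\sqrt n$ for all $a$. Otherwise, its *type* is the first $a$ maximizing $v_j(B_a)$. This maximum is at least $\sqrt n$, because $L\ge k$.

By the central limit theorem, each of these $k+1$ possibilities, together with eagerness, has unconditional probability at least some constant $p_0>0$. By (7), whp at most $h/(3k)$ reserve agents are not flexible. We also condition on which possibility occurs for each $j\in H$.

The vectors $(v_i(j))_{i\in M}$ remain independent over $j\in H$. For distinct $i,l\in M$, they satisfy
$$\mathbb Ev_i(j)=O(n^{-1/2}),\qquad\mathbb E\,v_i(j)v_l(j)=O(n^{-1}),\qquad\mathbb Ev_i(j)^2=1+o(1).\tag{8}$$
To see this, note that the conditioning ignores the coordinates in $K$ and is invariant under permutations of each $B_a$. It increases the expectation of a non-negative variable by a factor of at most $1/p_0$. Hence both $\sum_{i\in B_a}v_i(j)$ and $\sum_{i\in B_a}(v_i(j)^2-1)$ have second moment $O(n)$. Averaging over the permutations gives (8).

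**Placing the reserve.** Put each non-flexible agent in the coalition given by its type. For each $a\in[k]$, set aside $q=\lfloor h/(4k)\rfloor$ pairs of flexible agents, all disjoint. Each such *$a$-pair* will supply one member to $\pi_a$ and one to $\pi_{a+1}$, with indices modulo $k$.

This commits at most $5h/(6k)$ reserve agents to each coalition, while each needs $h/k+O(n^{5/6})$. We can therefore distribute the other flexible agents so that the final partition is balanced. All these choices are made without revealing further valuations.

It remains to orient each $a$-pair $(j,j')$. Put
$$w_i=v_i(j)-v_i(j'),\qquad X=\frac1{Z\log n}\sum_{l\in\pi_a}z_lw_l,$$
and let $\widehat X$ be $X$ clipped to $[-1,1]$. With probability $(1+\widehat X)/2$, send $j$ to $\pi_a$ and $j'$ to $\pi_{a+1}$. Otherwise, do the reverse.

**Correctness.** Since $\|z\|\le Z$, Hoeffding's inequality gives $\Pr(X\ne\widehat X)\le2p_0^{-2}e^{-\Omega(\log^2n)}$. So clipping has a negligible effect on expectations. By (8) and $\sum_lz_l\le Z\sqrt n$, an $a$-pair contributes to the utility of $i\in\pi_a$ an expected amount
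$$\frac{\mathbb Ev_i(j)+\mathbb Ev_i(j')}2+\frac{\mathbb E(\widehat Xw_i)}2=(1+o(1))\frac{z_i}{Z\log n}+O(n^{-1/2}).$$
By the same calculation, every other pair contributes $O(n^{-1/2})$ in expectation, as does every unpaired reserve agent. The expected total gain of $i\in M$ is therefore at least
$$\frac{qz_i}{2Z\log n}-O\Big(\frac h{\sqrt n}\Big)\ge z_i\sqrt n-o(\sqrt n),$$
because $q/Z=\Theta(n^{0.53})$. This gain is a sum of at most $h$ independent bounded terms. Whp it is within $\sqrt h\log n=o(\sqrt n)$ of its mean for every $i$. Thus every agent of $M$ ends with utility at least $(\kappa/2-o(1))\sqrt n$.

Finally, a reserve agent $j$ placed in coalition $a$ has $v_j(B_a)\ge\sqrt n$. Whp its value for each of the $k$ fixed sets $\pi_b\cap K$ is $o(\sqrt n)$. Its value for the reserve agents in its coalition is also $o(\sqrt n)$ whp, since the placement is independent of the valuations within $H$. The theorem follows with $\kappa_0=\kappa/3$. ∎

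Without size constraints, we also obtain the larger values of $k$ simultaneously.

**Corollary 5.3.** *Whp, a random game has an IR partition into exactly $k$ non-empty coalitions for every $3\le k\le n-\sqrt n$, and has none for $k\le2$. If $\Pr(\xi\ge0,\xi'\ge0)>0$, as holds for independent and for symmetric valuations, then whp the feasible values of $k$ are exactly $3,\dots,n$.*

*Proof.* Theorem 3.1 excludes $k\le2$. For $3\le k\le n-\sqrt n$, make $k-3$ fixed agents singletons and apply Theorem 5.1 with three coalitions to the rest. At least $\sqrt n$ agents remain, so the failure probabilities sum to $n^{-\omega(1)}$.

Under the additional assumption, a fixed matching of size $\lfloor n/2\rfloor$ whp contains $\Omega(n)$ pairs with mutually non-negative valuations. For $k>n-\sqrt n$, use $n-k$ of these pairs and leave all other agents alone. ∎

An $m$-vertex subgraph of a graph with edge density $\hat p$ is *full* if its minimum degree is at least $\hat p(m-1)$.

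**Corollary 5.4.** *For fixed $p\in(0,1)$, whp the vertices of $G(n,p)$ can be partitioned into three full subgraphs whose orders differ by at most one. They cannot be partitioned into fewer than three full subgraphs.*

*Proof.* Apply Theorems 3.1 and 5.1 to $v_i(j)=(\mathbf 1\{ij\text{ is an edge}\}-p)/\sqrt{p(1-p)}$. Whp $\hat p=p+O(\log n/n)$, so replacing $p$ by $\hat p$ changes each degree requirement by $O(\log n)$. The margins of order $\sqrt n$ in both theorems absorb this change. ∎

In particular, $G(n,p)$ whp has a full subgraph on at least $n/3$ vertices. The lower bound of [6] for $p=1/2$, as recorded in [7], is about $0.227n$.

## 6 Conclusions

For bounded, unbiased valuations with non-negative correlation within pairs, individual rationality typically requires exactly three coalitions, and these can be balanced. In particular, for each fixed $k$, the existence problem of [9] has the same answer on almost all instances of this model, although it is NP-complete in the worst case for $k\ge2$.

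Our existence proof does not give an efficient algorithm, because Proposition 4.2 relies on the second-moment method. It is open whether an IR partition into three coalitions can be found in polynomial time whp. It would also be interesting to determine which unequal size proportions are feasible, and how the required number of coalitions behaves as the correlation decreases from $0$ to $-1$.
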